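# Verification of Inconsistency-Aware Knowledge and Action Bases with Nested Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golog Knowledge and Action Bases (GKABs) evolve a description logic knowledge base through programs that call external services and repair the inconsistencies they cause. Their verification against first-order μ-calculus properties is known to be decidable under run-boundedness, which limits the number of individuals met along a run. We replace this hypothesis with a strictly weaker one, *nestedness*. Each action may make boundedly many new calls and modify boundedly many individuals, and stored individuals must be revisited in last-in-first-out order, up to boundedly many exceptions per revisit. The ABox and the record of past calls may grow without bound, and queries may read the whole ABox. For DL-Lite$_{\mathcal A}$ TBoxes under the standard, b-repair, c-repair and bold-evolution semantics, we show that verification over nested GKABs is decidable, with unrestricted quantification across states and without knowing the bound. The problem is non-elementary already for one fixed GKAB. It becomes undecidable if the revisiting discipline is replaced by bounded pathwidth of the runs or, under b-repairs, if the bound on modified individuals is dropped.

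## 1 Introduction

Knowledge and Action Bases [4] describe a domain by an ontology, and its dynamics by actions that update the data and import individuals from external services. Calvanese, Montali and Santoso [8] equipped them with Golog programs and with three ways of repairing inconsistent updates. Their reductions lead to the following result [8, Theorem 5]: verification of the first-order μ-calculus $\mu\mathcal L_A^{\mathrm{EQL}}$ over inconsistency-aware GKABs is decidable if the GKAB is *run-bounded*. This hypothesis excludes every process that keeps creating objects.

Later work relaxes it in two directions. Calvanese, De Giacomo, Montali and Patrizi [7], building on [3], decide the full first-order μ-calculus $\mu\mathcal L$ over generic *state-bounded* systems. A run may then meet infinitely many individuals, but it cannot accumulate them, either in the data or in the record of deterministic service calls. Abdulla et al. [1] allow the database to grow, provided that only its most recent elements are modified. Their result concerns linear-time properties, in a model without repairs or deterministic services.

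In this paper we obtain decidability of $\mu\mathcal L$ in the presence of unbounded accumulation, by:

1. Introducing *nested* GKABs, which have bounded updates and revisit individuals in almost last-in-first-out order. They include all run-bounded GKABs, the state-bounded ones with nondeterministic services, and the recency-bounded ones with bounded updates (Proposition 2). Some are not bisimilar to any finite system (Example 3).
2. Proving that verification of $\mu\mathcal L$ over nested DL-Lite$_{\mathcal A}$ GKABs is decidable under all four semantics of [8], and that nestedness with a given bound is decidable too (Theorem 10).
3. Showing that the problem is non-elementary, and that two changes to the hypothesis make it undecidable (Theorem 11). In particular, bounded treewidth of runs, which yields decidable emptiness for many automata with storage [11], does not suffice here.

The idea of a stack discipline on modified data is present in [1]. Our proof uses the composition method for monadic second-order logic (MSO) [12], an extension of pushdown games [17], and Ong's theorem on recursion schemes [14]. It has to overcome two difficulties. Nestedness limits how many old individuals will be revisited, but does not say which ones. Moreover, a quantifier inside a fixpoint may repeatedly select individuals from arbitrarily far in the past.

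## 2 Preliminaries

### 2.1 DL-Lite$_{\mathcal A}$ and Inconsistency Management

Let $\Delta$ be a countably infinite set of individuals, with unique names. An ABox is a finite set of unary and binary facts over $\Delta$. A DL-Lite$_{\mathcal A}$ TBox $T$ consists of positive inclusions, negative inclusions and functionality assertions. As usual, functional roles are not specialized. "Consistent" means consistent with $T$. Queries are domain-independent ECQs, that is, first-order (FO) combinations of unions of conjunctive queries under the certain answer semantics. We use two known facts [5, 6].

- **(D1)** An ECQ can be effectively rewritten into an FO formula that computes its answers on every consistent ABox.
- **(D2)** An ABox is inconsistent iff it has an inconsistent subset of at most two facts. Consistency is decidable and invariant under renaming individuals.

Suppose that an update deletes $F^-$ from a consistent ABox $A$ and adds $F^+$, and let $U=(A\setminus F^-)\cup F^+$. A *filter* determines the possible results. The four filters of [8] return:

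- **S** (standard): $U$, provided that it is consistent;
- **B** (b-repair): any maximal consistent subset of $U$;
- **C** (c-repair): the intersection of these subsets;
- **E** (bold evolution): the maximal consistent subset of $U$ containing $F^+$, provided that $F^+$ is consistent. It is unique by (D2).

### 2.2 Golog-KABs

A GKAB $\mathcal G$ consists of a TBox, a consistent initial ABox, finitely many actions, a program, and one of the four filters. It comes with a finite set $\Delta_0\subset\Delta$ of *constants*, containing all individuals it mentions.

An action $\alpha(\vec p)$ is a finite set of effects $Q(\vec x)\rightsquigarrow\mathbf{add}\,F^+,\mathbf{del}\,F^-$, applied in parallel to all answers of their queries. Facts in $F^+$ may contain service calls $f(\vec t)$, whose arguments are variables or constants. Programs are given by
$$\delta::=\varepsilon\ \mid\ \mathbf{pick}\,Q(\vec p).\alpha(\vec p)\ \mid\ (\delta|\delta)\ \mid\ \delta;\delta\ \mid\ \mathbf{if}\,\varphi\,\mathbf{then}\,\delta\,\mathbf{else}\,\delta\ \mid\ \mathbf{while}\,\varphi\,\mathbf{do}\,\delta$$
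with the single-step semantics of [8, Section 3].

A remainder of $\delta_1;\delta_2$ has the form $\delta_1';\delta_2$ or $\delta_2'$. A remainder of a loop is a remainder of its body followed by the loop. By induction, a program has finitely many remainders. We therefore view it as a computable finite graph whose edges carry guarded actions, each guard including the tests passed on the way. An action instance is *enabled* if it satisfies the guard of an edge leaving the current remainder.

A state is a triple $\langle A,m,\delta\rangle$, where the map $m$, initially empty, records the results of past calls to deterministic services. We also allow nondeterministic services, whose results are not recorded. A call is *open* if $m$ is undefined on it. A transition takes an enabled instance, gives arbitrary values in $\Delta$ to its open calls, extends $m$, and applies the filter. The resulting transition system $\Upsilon_{\mathcal G}$ is *generic*: permutations of $\Delta$ fixing $\Delta_0$ pointwise preserve transitions.

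Runs start in the initial state $s_0$. A GKAB is *run-bounded* if there is a uniform bound on the number of individuals in the ABoxes of a run. It is *state-bounded* if there is such a bound for single reachable ABoxes.

### 2.3 Verification Formalism

The logic $\mu\mathcal L$ has the syntax
$$\Phi::=Q\mid\neg\Phi\mid\Phi\wedge\Phi\mid\exists x.\Phi\mid\Diamond\Phi\mid Z\mid\mu Z.\Phi .$$
Here $Q$ is an FO formula over the ABox with constants in $\Delta_0$, and quantifiers range over $\Delta$. As in [8], $Z$ has arity zero, occurs positively, and denotes a set of states. By (D1), the logic $\mu\mathcal L_A^{\mathrm{EQL}}$ of [8] is the fragment with ECQs as atoms and quantifiers relativized to the current ABox.

We use the parity game semantics of the μ-calculus [10], reading quantifiers as infinite disjunctions and conjunctions. In all our games a player who cannot move loses, and Eve wins an infinite play against Adam iff the largest priority seen infinitely often is even.

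Put a closed formula $\Phi$ in negation normal form and name its individual variables by quantifier depth. A position of the *evaluation game* is $(\Psi,s,v)$, where $\Psi$ is a subformula occurrence below $j$ quantifiers and $v$ assigns values to $x_1,\dots,x_j$. Eve moves at $\vee,\exists,\Diamond$, Adam moves at their duals, and literals are evaluated. From $Z$, the play returns to the binder of $Z$ and discards the variables quantified below that binder. With the usual priorities, Eve wins from $(\Phi,s_0,\emptyset)$ iff $\Upsilon_{\mathcal G}\models\Phi$.

## 3 Nested GKABs

We regard a state $\langle A,m,\delta\rangle$ as a set of facts: those of $A$, a fact $G_f(\vec a,d)$ whenever $m(f(\vec a))=d$, and a nullary fact naming $\delta$. A non-constant individual is *stored* in a state if it occurs in it. It is *touched* by a transition $s\Rightarrow s'$ if it occurs in the symmetric difference of $s$ and $s'$. Merely reading an individual does not touch it.

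In a run $s_0s_1\cdots$, step $i$ is $s_{i-1}\Rightarrow s_i$. A *gap* is a triple $(d,i,j)$ with $i<j$ such that $d$ is stored in $s_i$ and is touched by steps $i$ and $j$, but by no step in between.

**Definition 1.** Let $b\ge1$. A GKAB is *$b$-nested* if:

- **(N1)** every instance enabled in a reachable state has at most $b$ open calls;
- **(N2)** every transition from a reachable state touches at most $b$ individuals;
- **(N3)** for every gap $(d,i,j)$ of a run, that run has at most $b$ gaps $(d',i',j')$ with $i<i'\le j<j'$.

It is *nested* if it is $b$-nested for some $b$.

Condition (N3) says that, of the individuals touched in steps $i+1,\dots,j$ and stored in $s_j$, at most $b$ are touched again. Which ones they are may depend on how the run continues.

**Proposition 2.** *A GKAB is nested in each of the following cases:*

- *(a) it is run-bounded;*
- *(b) it is state-bounded and all its services are nondeterministic;*
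- *(c) it satisfies (N1) and (N2), and every stored individual touched by a step is among the $b$ most recent stored ones.*

In (c), individuals are ordered by the time at which they last entered the state, with ties broken on entry, as in [1].

*Proof.* In (a) and (b), let $n\ge1$ be the bound, and let there be $h$ services of arity at most $a$. An instance makes at most $N=h(n+|\Delta_0|)^a$ calls, and $m$ has at most $N$ entries. So a state stores at most $n+N$ individuals. The gaps counted in (N3) belong to distinct individuals stored in $s_j$. Hence the GKAB is $2(n+N)$-nested.

In (c), fix a gap $(d,i,j)$. At most $b$ counted gaps have $i'=j$. The others belong to distinct individuals stored in $s_{j-1}$. Fewer than $b$ of these are more recent than $d$, because step $j$ touches $d$. Those older than $d$ are stored throughout $s_i,\dots,s_{j-1}$. The oldest of them is touched in this period while the others are present, so there are at most $b$ of them. Hence the GKAB is $3b$-nested. ∎

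**Example 3.** The following process opens and closes subcases and keeps them all on record. It has one deterministic service $f$, the TBox $\{\mathit{Open}\sqsubseteq\neg\mathit{Closed}\}$, and the initial ABox $\{\mathit{Case}(r),\mathit{Cur}(r),\mathit{Last}(r)\}$.

| action | guard | adds | deletes |
|---|---|---|---|
| request$(x)$ | $\mathit{Last}(x)$ | $\mathit{New}(f(x))$ | |
| open$(x,y,z)$ | $\mathit{Last}(x)\wedge\mathit{Cur}(y)\wedge\mathit{New}(z)\wedge\neg\mathit{Case}(z)$ | $\mathit{Case}(z)$, $\mathit{Open}(z)$, $\mathit{Sub}(z,y)$, $\mathit{Cur}(z)$, $\mathit{Last}(z)$ | $\mathit{Last}(x)$, $\mathit{Cur}(y)$, $\mathit{New}(z)$ |
| close$(z,y)$ | $\mathit{Cur}(z)\wedge\mathit{Sub}(z,y)$ | $\mathit{Closed}(z)$, $\mathit{Cur}(y)$ | $\mathit{Cur}(z)$ |

The program is **while** true **do** ((request; open) | close). The filter, any of B, C and E, resolves the conflict caused by close. If $f$ returns an existing case, the request *fails* and the run stops.

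This GKAB is 6-nested. Conditions (N1) and (N2) are immediate. For (N3), take a gap $(d,i,j)$. If $j=i+1$ or step $j$ is a failed request, the bound is clear. Otherwise there are three possibilities:

- step $j$ closes a subcase of $d$ that was opened at step $i$;
- step $j$ opens a subcase of $d$, and $i=j-2$;
- step $j$ is request$(d)$, and only close steps lie between $i$ and $j$.

In each of them, an individual touched in steps $i+1,\dots,j$ is touched by step $j$, is the current case, or has undergone close. One of the last kind can be touched later only as the instance of $\mathit{Last}$ or as the answer to a failed request. This gives at most $3+1+2$ gaps.

The reachable ABoxes contain trees of every finite shape, so the GKAB is neither run-bounded nor state-bounded. The least $n$ for which $\Diamond^n\mathit{Cur}(r)$ holds takes infinitely many values on reachable states. Hence no finite transition system is bisimilar to this one.

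## 4 From Nested GKABs to History Games

Fix numbers $b\le c$ and a finite set of labels. A *history of level $j$* consists of:

- a nonempty finite sequence of labelled *events*, each with $b$ numbered *slots*;
- *links* from slots to slots of later events, with at most one link entering and at most one leaving each slot;
- sets of slots $X_1,\dots,X_j$, called *marks*.

We view it as a relational structure on the slots, with predicates for labels, slot numbers, marks, links and the order of events. It is *$c$-nested* if, for every link from event $i$ to event $t$, at most $c$ links lead from events $i+1,\dots,t$ to events after $t$. This is an FO property.

A *history game* has finitely many control states, each with a level, an owner and a priority. It has finitely many edges $(q,\mathit{op},\tau,q')$, where $\tau$ is an MSO sentence and $\mathit{op}$ is one of:

- *skip*: change nothing;
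- *append*: add a last event, with any label, marks and incoming links;
- *mark*: add any set of slots as a new last mark;
- *unmark*: remove the last mark.

A position is a control state together with a history of its level. The owner chooses an edge and performs its operation. The resulting history must be $c$-nested and satisfy $\tau$. The initial position has a one-event history of level 0.

**Theorem 4.** *(a) From a GKAB $\mathcal G$, a number $b$ such that $\mathcal G$ is $b$-nested, and a closed $\mu\mathcal L$ formula $\Phi$, one can compute a history game that Eve wins iff $\Upsilon_{\mathcal G}\models\Phi$.*

*(b) From any GKAB $\mathcal G$ and any $b$, one can compute a history game that Eve wins iff $\mathcal G$ is not $b$-nested.*

The proof occupies the rest of this section.

### 4.1 Encoding Runs

A label is a pair $\lambda=(\lambda^+,\lambda^-)$ of sets of facts over $\Delta_0\uplus\{1,\dots,b\}$. We write $\lambda^\pm(\vec d)$ for the result of replacing each number $p$ by $d_p$. Slot $p$ of an event is *used* if $p$ occurs in its label. The following lemma, proved in Appendix A, is the only place where the definitions of the filters matter.

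**Lemma 5.** *One can compute FO formulas $\mathit{step}_\lambda(z_1,\dots,z_b)$ and $\mathit{big}$ such that, for every reachable state $s$:*

- *$s\models\mathit{step}_\lambda(\vec d)$ iff an enabled instance with at most $b$ open calls yields a successor $s'$ with $s'\setminus s=\lambda^+(\vec d)$ and $s\setminus s'=\lambda^-(\vec d)$;*
- *$s\models\mathit{big}$ iff (N1) or (N2) fails at $s$.*

A *thread* of a history $H$ is a maximal path of links, possibly a single slot. Read the number $p$ in a label as the thread of the $p$-th slot of that event. Performing the additions $\lambda^+$ and deletions $\lambda^-$ in order gives a set of facts $s(H)$. A thread is *live* if it occurs in $s(H)$. We read distinct threads as distinct non-constant individuals.

The initial history has one event, labelled $(s_0,\emptyset)$. An event with label $\lambda$ appended to $H$ is *legal* if its incoming links lead from live threads to used slots, and the threads of its slots satisfy $\mathit{step}_\lambda$ in $s(H)$. A history is legal if it is built from the initial one by legal events. Lemma 5 and genericity give two facts.

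- **(H1)** Naming all threads of a legal history by distinct non-constant individuals gives a run. An individual is touched exactly where its thread has a used slot, so the gaps of the run are the links.
- **(H2)** Let $H$ be legal, and let $s$ be a copy of $s(H)$ that does not satisfy $\mathit{big}$. Every transition from $s$ gives a legal event: put the touched individuals in distinct slots, and link those stored in $s$ from the last slots of their threads. Thus a finite run on which $\mathit{big}$ is false before the last state has a legal history whose links are its gaps.

FO statements about $s(H)$ translate effectively into MSO statements about $H$. Indeed, lying on the same thread is MSO-definable, and a fact belongs to $s(H)$ iff some event adds it and no later event deletes it. A quantifier over $\Delta$ splits into three cases: a constant, a live thread, or an unstored individual. Unstored individuals occur in no fact, and there are infinitely many of them. For these it suffices to distinguish the finitely many equality patterns with the other variables.

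The same translation applies to the history without its last event. Hence legality of the last event is MSO-definable.

### 4.2 Encoding Valuations

Let $\eta$ be a consistent, complete equality type of $x_1,\dots,x_j$ and the constants. A pair $(H,\eta)$ *represents* $(s,v)$ if $H$ is legal, $\eta$ is the type of $v$, and some injective naming $\iota$ of the live threads by non-constants turns $s(H)$ into $s$ and satisfies
$$\theta\text{ meets }X_i\iff\iota(\theta)=v(x_i)\qquad\text{for every live thread }\theta .$$
The marks are then *coherent* with $\eta$, in the following MSO-definable sense.

- **(C1)** Each $X_i$ meets at most one live thread, and none if $\eta$ makes $x_i$ a constant.
- **(C2)** If $X_i$ meets a live thread, then $X_l$ meets that thread iff $\eta$ contains $x_i=x_l$.

*Proof of Theorem 4(a).* Let $c=b$. The control states are the pairs $(\Psi,\eta)$, with the owner and priority of $\Psi$, and some auxiliary states of priority 0. All legal histories are $b$-nested by (H1), so this requirement excludes no legal move. We define the edges so that representation is a bisimulation with the evaluation game.

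*Connectives, fixpoints and literals.* Boolean connectives and binders use skip. A fixpoint variable uses as many unmark operations as there are discarded variables, and restricts $\eta$. At a literal, Eve may move to a state where Adam is stuck, subject to the MSO translation of the literal. In that translation, $x_i$ is a constant if $\eta$ says so, the live thread meeting $X_i$ if there is one, and unstored otherwise. Equalities are read from $\eta$.

*Quantifiers.* The owner chooses an extension $\eta'$ of $\eta$ and performs mark, subject to coherence. Every value for $x_{j+1}$ gives such a move. Conversely, a coherent move represents a value. If $X_{j+1}$ meets a live thread $\theta$, the value is $\iota(\theta)$. Otherwise it is the constant or the earlier value prescribed by $\eta'$; by (C2), such an earlier value is not stored. If $\eta'$ prescribes nothing, we take a new unstored individual.

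*Modalities.* The owner appends a legal event, subject to coherence and to one more condition:

- **(C3)** A new slot belongs to $X_i$ only if it is used, has no incoming link, and $X_i$ met no live thread before the move.

A transition $s\Rightarrow s'$ gives such a move by (H2): a used slot without an incoming link is put in $X_i$ iff it holds $v(x_i)$.

Conversely, take such a move. Every used slot without an incoming link starts a live thread. If the slot is in $X_i$, name the thread $v(x_i)$. By (C1) and (C2), these names are well defined, distinct and non-constant. By (C3), they are not stored in $s$. Give the other new threads fresh names, outside $s$, $\Delta_0$ and the range of $v$. Legality and genericity yield a transition $s\Rightarrow s'$, and by (C2) the new history represents $(s',v)$.

The two games therefore have the same winner. ∎

*Proof of Theorem 4(b).* Let $c=2b$. Eve appends legal events. She wins upon reaching a history $H$ that is not $b$-nested or has $s(H)\models\mathit{big}$, and she loses infinite plays. If she wins, $\mathcal G$ is not $b$-nested by (H1).

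Conversely, take a shortest run that violates (N3) or ends in a state satisfying $\mathit{big}$. By (H2) it has a legal history, whose proper prefixes are $b$-nested. The last event adds at most $b$ links, so the history is $2b$-nested and Eve can build it. ∎

## 5 From History Games to Layered Pushdown Games

A *layered pushdown game* has finite alphabets $\Gamma_0,\dots,\Gamma_k$ and surjections $\pi:\Gamma_{j+1}\to\Gamma_j$, extended letterwise to words. It has disjoint finite sets $Q_0,\dots,Q_k$ of control states, with owners and priorities. A position is a pair in $Q_j\times\Gamma_j^*$, with the top of the stack on the right. The moves from $(q,wa)$ are given by finitely many rules depending on $q$ and $a$, of three kinds:

- *rewrite*: move to $(q',wu)$, for given $q'\in Q_j$ and $u\in\Gamma_j^*$;
- *forget*: move to $(q',\pi(wa))$, for given $q'\in Q_{j-1}$;
- *refine*: move to any $(q',w')$ with $\pi(w')=wa$, for given $q'\in Q_{j+1}$.

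For $k=0$ these are ordinary pushdown games [17].

**Theorem 6.** *From a history game one can compute a layered pushdown game with the same winner.*

Once there is a link from event $i$ to event $t$, at most $c$ further links can leave the events $i+1,\dots,t$. We merge such events into one stack symbol, and then show that finitely many symbols suffice.

### 5.1 Stacks of Blocks

A *block* $B$ is a history together with:

- a sequence $\mathit{in}(B)$ of at most $b+c$ distinct slots without incoming links, the *entries*;
- a sequence $\mathit{out}(B)$ of at most $c$ distinct slots without outgoing links, the *exits*;
- a nonempty family $\mathcal A(B)$ of sets of slots, closed under subsets. Its members have at most $c-|\mathit{out}(B)|$ elements, and contain neither exits nor slots with outgoing links.

The family lists the sets of slots that may still become exits. A *basic* block has one event and no exits, and its family contains all sets of its slots. There are four operations on blocks.

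- *Marking* $(B,X)$ adds a last mark $X$.
- *Unmarking* $B{\downarrow}$ removes the last mark.
- *Access* $B+a$ is defined if $\{a\}\in\mathcal A(B)$. It appends $a$ to the exits and has the family $\{E: a\notin E,\ E\cup\{a\}\in\mathcal A(B)\}$.
- *Merge* $B\cdot C$ applies to blocks of equal level such that $C$ has no exits and at least $e=|\mathit{out}(B)|$ entries. It places $C$ after $B$ and links the $p$-th exit of $B$ to the $p$-th entry of $C$, for $p\le e$. Its entries are those of $B$ followed by the remaining ones of $C$, and must number at most $b+c$. It has no exits, and
$$\mathcal A(B\cdot C)=\{E\cup E':E\in\mathcal A(B),\ E'\in\mathcal A(C),\ |E\cup E'|\le c\}.$$

We keep the current history as a stack $B_1\cdots B_n$ in which $B_1$ has no entries, $B_n$ has no exits, and $|\mathit{out}(B_i)|=|\mathit{in}(B_{i+1})|$. The stack denotes the history of $B_1\cdot(B_2\cdot(\cdots B_n))$. Initially it is one basic block. An event is appended by the following procedure.

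1. Choose a basic block $C$. Its entries are the slots that are to receive links.
2. While the top block $B$ has fewer exits than $C$ has entries, either replace $B$ by some $B+a$, or pop $B$ and replace $C$ by $B\cdot C$. A player who empties the stack loses.
3. Push $C$.

The number of entries of $C$ minus the number of exits of the top block starts at most at $b$. An access decreases it by one, and a merge leaves it unchanged. So all merges are defined, the loop terminates, and a completed execution appends one event to the denoted history.

**Lemma 7.** *Suppose that a stack is obtained from the initial one by this procedure, marking and unmarking, and that it denotes $H$. Then the procedure can produce every $c$-nested extension of $H$ by one event.*

*Proof.* Marks do not affect the families, so we ignore them. We prove the following invariant.

> For every $c$-nested history $H^+$ with prefix $H$, and every block $B$ of the stack, the slots of $B$ that are linked in $H^+$ to events beyond $H$ form a member of $\mathcal A(B)$.

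It holds initially. Suppose that an execution appends event $t$, and let $H^+$ be a $c$-nested extension of the result. Let $Y$ be the set of slots linked in $H^+$ to events after $t$. The accesses made are exactly the sources of the links into $t$. By the invariant for $H$, every old block $B$ therefore satisfies $Y\cap B\in\mathcal A(B)$ after its accesses.

It remains to treat the pushed block $C$. By the definition of merge, it suffices to show $|Y\cap C|\le c$. If no link enters $t$, then $C$ is basic and has only $b$ slots. Otherwise the loop ended with an access to the block just below $C$. So there is a link to $t$ from an event preceding all events of $C$. Since $H^+$ is $c$-nested, $|Y\cap C|\le c$. This proves the invariant.

Now let $H^+$ extend $H$ by one event. Order the linked slots of this event by the blocks containing their sources, from top to bottom. By the invariant and closure under subsets, all the required accesses are available. ∎

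### 5.2 Finitely Many Blocks

Let $k$ be the largest level of the history game. Add $c$-nestedness to all its tests, and let $\rho$ be their largest quantifier rank. The *type* $\mathit{tp}(B)$ consists of the numbers of entries and exits of $B$ and its MSO theory of rank $\rho$. For this theory, each entry and exit is named by a unary predicate, and $\mathcal A(B)$ is not part of the structure. The next lemma is proved in Appendix B.

**Lemma 8.** *On the blocks of each level $j\le k$ there is a decidable equivalence $\sim$ of finite index such that $B\sim B'$ implies:*

1. *$\mathit{tp}(B)=\mathit{tp}(B')$;*
2. *every access $B+a$ is equivalent to some access $B'+a'$;*
3. *if $j<k$, every marking of $B$ is equivalent to some marking of $B'$;*
4. *if $j>0$, then $B{\downarrow}\sim B'{\downarrow}$;*
5. *if $C\sim C'$ and $B\cdot C$ is defined, then $B\cdot C\sim B'\cdot C'$.*

*Proof of Theorem 6.* First play the history game on stacks of blocks over a bottom symbol. An append move runs the procedure above, with $C$ held in the control state. Mark and unmark moves act on all blocks of the stack.

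After each operation, the opponent may accept the move or challenge its test. A challenge pops and merges the whole stack, and ends the play in favour of the mover iff the type of the result contains the test. Auxiliary states have priority 0. Every simulated move takes finitely many steps, every permitted move is available by Lemma 7, and every other move loses. So the winner is unchanged.

Next replace each block by its $\sim$-class. Let $\Gamma_j$ consist of a bottom symbol and the classes of level $j$ generated from basic blocks by the four operations. These sets are computable by saturation, keeping one representative per class. Indeed, $\sim$ is decidable, has finite index, and is respected by all operations. Let $\pi$ be induced by unmarking and send bottom symbols to bottom symbols.

By items 1, 2 and 5 of Lemma 8, the steps of the procedure and of a challenge become rewrite rules. By item 4, unmark becomes forget. By item 3, every class $\gamma$ with $\pi(\gamma)=[B]$ contains a marking of $B$, so mark becomes refine. Passing to classes is thus a bisimulation that preserves owners and priorities. ∎

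## 6 From Layered Pushdown Games to Recursion Schemes

A recursion scheme is a finite system of mutually recursive, simply typed definitions over a base type $o$ of trees and first-order tree constructors. Ong [14] proved that it is decidable whether the tree generated by a given scheme satisfies a given modal μ-calculus formula. We use λ-abstractions and finite records, which are eliminated by λ-lifting and currying.

**Theorem 9.** *The winner of a layered pushdown game from a given position is computable.*

*Proof.* The classical translation of pushdown automata into schemes (cf. [9]) represents a stack by its behaviours, one for each control state. We add fields that enumerate the refinements of the stack. Define record types by downward induction:
$$R_k=o^{Q_k},\qquad R_j=o^{Q_j}\times\big((R_{j+1}\to o)\to o\big)^2\quad(j<k).$$
A record $x:R_j$ has a field $x.q$ for each $q\in Q_j$. If $j<k$, it also has a field $x.\mathit{ref}_p$ for each player $p$.

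We shall define $E_j:R_j$, and $P_a:R_0\times\dots\times R_j\to R_j$ for $a\in\Gamma_j$. For $\vec x=(x_0,\dots,x_j)$ put
$$\vec x\cdot a=\big(P_{a_0}(x_0),\,P_{a_1}(x_0,x_1),\dots,P_{a_j}(x_0,\dots,x_j)\big),\qquad a_i=\pi^{j-i}(a).$$
Extend this notation to words. For $q\in Q_i$ with $i\le j$, write $\vec x.q$ for $x_i.q$. The definitions are
$$\begin{aligned}
E_j.q&=\mathsf{stuck}_q, & E_j.\mathit{ref}_p&=\lambda\kappa.\,\kappa\,E_{j+1},\\
P_a(\vec x).q&=\mathsf{node}_{q,a}(t_1,\dots,t_n), & P_a(\vec x).\mathit{ref}_p&=\lambda\kappa.\;x_j.\mathit{ref}_p\Big(\lambda y.\,\mathsf{choice}_{p,a}\big(\kappa\,P_{a'}(\vec x,y)\big)_{a'\in\pi^{-1}(a)}\Big).
\end{aligned}$$
There is one argument $t_i$ for each rule at $(q,a)$:

- $(\vec x\cdot u).q'$ for a rewrite rule;
- $(\vec x\cdot a).q'$ for a forget rule;
- $P_a(\vec x).\mathit{ref}_p(\lambda y.\,y.q')$ for a refine rule, where $p$ owns $q$.

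For $w\in\Gamma_j^*$, let $[\![w]\!]=(E_0,\dots,E_j)\cdot w$, and let $\langle w\rangle$ be its last component. For $j>0$ we have $[\![w]\!]=([\![\pi(w)]\!],\langle w\rangle)$.

We claim that $\langle w\rangle.\mathit{ref}_p\,\kappa$ reduces to a finite tree of $\mathsf{choice}_{p,\cdot}$ nodes whose leaves are exactly the terms $\kappa\langle w'\rangle$ with $\pi(w')=w$. This is immediate for the empty word. For $wa$, apply the induction hypothesis to $w$. Below the leaf for $w'$ we obtain the terms $\kappa\,P_{a'}([\![w]\!],\langle w'\rangle)=\kappa\langle w'a'\rangle$ with $\pi(a')=a$, as required.

It follows that $\langle w\rangle.q$ generates the game tree from $(q,w)$, except that a refinement is spread over finitely many consecutive choices of the same player. Give these choices priority 0. Winning a parity game with a fixed set of priorities is expressible in the modal μ-calculus [10], so Ong's theorem decides the winner. ∎

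Combining the three reductions gives the main result.

**Theorem 10.** *Consider DL-Lite$_{\mathcal A}$ GKABs with any of the filters S, B, C and E, and with deterministic or nondeterministic services.*

1. *Given a GKAB and a number $b$, it is decidable whether the GKAB is $b$-nested.*
2. *Verification of $\mu\mathcal L$ properties, and hence of $\mu\mathcal L_A^{\mathrm{EQL}}$ properties, over nested GKABs is decidable. The bound $b$ need not be given.*

*Proof.* History games are decidable by Theorems 6 and 9. Item 1 then follows from Theorem 4(b). For item 2, test $b=1,2,\dots$ until the GKAB is found to be $b$-nested, and apply Theorem 4(a). ∎

By Proposition 2(a), this contains the decidability theorem of [8]. By Example 3, the extension is strict for each of the three repair semantics, already with one unary deterministic service.

## 7 Limits of the Result

The *graph* of a finite run has its steps as vertices. Edges join consecutive steps and the two ends of each gap.

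**Theorem 11.** *There are fixed GKABs, each with one unary deterministic service, for which verification of $\mu\mathcal L_A^{\mathrm{EQL}}$ properties is:*

- *(a) non-elementary, although the GKAB is nested;*
- *(b) undecidable, although (N1) and (N2) hold and the graphs of all finite runs have uniformly bounded pathwidth;*
- *(c) undecidable, although (N1) and (N3) hold.*

*Items (a) and (b) hold for every filter, and item (c) for the filter B.*

The proof is in Appendix C.

## 8 Conclusion

Decidable verification of inconsistency-aware GKABs does not require a bound on the data in a run or in a state. It suffices that updates and new calls are bounded at each step, and that individuals are revisited in an almost last-in-first-out order. The proof reduces verification to history games, these to layered pushdown games, and these to recursion schemes. Only the first reduction depends on the description logic and on the repair semantics.

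## Appendix A: Definability of Transitions

*Proof of Lemma 5.* Take a disjunction over the edges of the program graph and quantify over the action parameters. By (D1), the following are FO-definable in $s$: that the instance is enabled, the set $F^-$, and the argument tuples of the open calls to each service. In particular, having more than $b$ open calls is FO-expressible.

If there are at most $b$ open calls, list them by a finite disjunction over service names and by quantifiers for their arguments and results. In terms of these variables, $F^+$, $U$ and the new facts outside the ABox are definable. Quantification over a fact abbreviates a disjunction over predicates followed by quantification over arguments. By (D2), consistency of a definable set of facts is then FO-expressible.

For three of the filters, the result is definable when it exists, and so is its existence:

- for S, it is $U$;
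- for C, it consists of the consistent facts $\beta\in U$ such that $\{\beta,\gamma\}$ is consistent for every consistent fact $\gamma\in U$;
- for E, it consists of the facts $\beta\in U$ such that $\{\beta,\gamma\}$ is consistent for every $\gamma\in F^+$.

Both formulas follow for these filters.

For B, the candidate ABox determined by $s$, $\lambda$ and $\vec z$ is definable. It is a repair iff it is a consistent subset of $U$ to which no further fact of $U$ can be added consistently. This gives $\mathit{step}_\lambda$.

A transition touches more than $b$ individuals iff some set of at most $b+1$ changed facts witnesses this. To obtain $\mathit{big}$, it thus suffices to express, for $P\subseteq U\setminus A$ and $N\subseteq A$ with $|P|+|N|\le b+1$, that some repair contains $P$ and avoids $N$. This holds iff there is a consistent set $W$ with $P\subseteq W\subseteq U$ and $|W|\le b+1$ such that $W\cup\{\beta\}$ is inconsistent for every $\beta\in N\cap U$.

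Indeed, every maximal consistent extension of such a $W$ within $U$ is a suitable repair. Conversely, given a suitable repair, form $W$ from $P$ and one fact of the repair conflicting with each $\beta\in N\cap U$. Such a fact exists by maximality, (D2) and the consistency of $A$. The existence of $W$ is FO-expressible. ∎

## Appendix B: Equivalence of Blocks

*Proof of Lemma 8.* Let $B|_i$ be $B$ with only its first $i$ marks. For $B$ of level $j$, define
$$\begin{aligned}
\sigma(B)&=\big(\mathit{tp}(B),\ \{\chi(B+a):\{a\}\in\mathcal A(B)\},\ \{\sigma(B,X):X\text{ a set of slots}\}\big),\\
\chi(B)&=\big(\sigma(B|_0),\dots,\sigma(B|_j)\big),
\end{aligned}$$
where the third component of $\sigma(B)$ is omitted if $j=k$. This is a recursion on $c-|\mathit{out}(B)|$ and, within it, on $k-j$. There are finitely many types, and the type of a finite block is computable. By the same induction, $\sigma$ and $\chi$ are computable and have finite range.

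Put $B\sim B'$ iff $\chi(B)=\chi(B')$. Items 1, 2 and 4 are immediate. Item 3 holds because $\chi(B,X)=(\chi(B),\sigma(B,X))$. Conversely, the same induction shows that any symmetric relation satisfying items 1–4 in place of $\sim$ relates only blocks with equal $\sigma$, and hence, by item 4, with equal $\chi$.

For item 5 we generalize merge. Let $u\in\{0,1\}^*$ have length at most $c$. Suppose that $B$ has $e$ exits plus one for each 0 in $u$, and that $C$ has one exit for each 1 in $u$. Define $B\otimes_{e,u}C$ like a merge, with three changes:

- only the first $e$ exits of $B$ are linked to $C$;
- the other exits of $B$ and those of $C$ remain exits, interleaved as prescribed by $u$;
- the size bound in the family is $c-|u|$.

Merge is the case of the empty word $u$. Relate $B\otimes_{e,u}C$ to $B'\otimes_{e,u}C'$ whenever $B\sim B'$ and $C\sim C'$. We check items 1–4 for this relation.

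The rank-$\rho$ MSO theory of a disjoint union, with a predicate distinguishing the two parts, is determined by the rank-$\rho$ theories of the parts [12]. The structure of $B\otimes_{e,u}C$ arises from that union by quantifier-free definitions. This gives item 1.

An access to $B\otimes_{e,u}C$ at $a$ exists iff $|u|<c$ and $a$ can be accessed in $B$ or in $C$. By the definition of the families, its result is $(B+a)\otimes_{e,u0}C$ or $B\otimes_{e,u1}(C+a)$, respectively. This gives item 2.

Marking and unmarking act on the two parts separately, which gives items 3 and 4. The relation is therefore contained in $\sim$, and item 5 follows. ∎

## Appendix C: Lower Bounds

*Proof of Theorem 11.* Start from Example 3, with the empty TBox and without close. For $\ell\in\{0,1,2,\#\}$, let $\mathrm{open}_\ell$ add $L_\ell(z)$ in place of $\mathit{Open}(z)$. Put
$$\mathrm{build}=\mathbf{while}\ \mathrm{true}\ \mathbf{do}\ \big((\mathrm{request};(\mathrm{open}_0|\mathrm{open}_1|\mathrm{open}_2|\mathrm{open}_\#))\ \big|\ \varepsilon\big).$$
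Since its body may be empty, this loop may be left between iterations under the semantics of [8]. The labelled cases, read from the newest to the oldest, form an arbitrary word.

Add two actions that operate heads $H$ and $H'$. The action start puts the heads on two cases and adds these cases to $\mathit{Seen}$. The action move advances both heads along $\mathit{Sub}$, provided that neither target is in $\mathit{Seen}$, and adds the targets to $\mathit{Seen}$. Let $\mathcal G_2$ have the program build; start; **while** true **do** move. Let $\mathcal G_1$ be the variant in which both heads must start on the same case. The TBox is empty, so the filter is irrelevant.

Let $\mathit{Ready}$ say that $\mathit{New}$ and $\mathit{Seen}$ are empty, and define
$$W(x,y,x',y')=\Diamond\Big(H(x)\wedge H'(x')\wedge\mu Z.\big((H(y)\wedge H'(y'))\vee\Diamond Z\big)\Big).$$
In a ready state of either GKAB, $W(x,y,x,y)$ holds iff $x\le y$ in the word. In a ready state of $\mathcal G_2$, for disjoint factors $[x,y]$ and $[x',y']$, the formula $W(x,y,x',y')$ holds iff they have equal length.

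Given an FO sentence $\varphi$ about words, relativize its quantifiers to labelled cases and express these two relations by $W$. Call the result $\varphi^*$. Then $\mu Y.((\mathit{Ready}\wedge\varphi^*)\vee\Diamond Y)$ holds initially iff some word satisfies $\varphi$.

*(a)* Satisfiability of FO sentences with order over finite words is non-elementary [15]; this source of hardness is also used in [2]. It remains to see that $\mathcal G_1$ is 2-nested. Each step has at most one open call and touches at most two individuals. This settles (N1), (N2), and (N3) for gaps between consecutive steps. A gap ending in a failed request is followed by no step. Any other gap leads from the last building step that touched a case $d$ to the arrival of the heads at $d$. The other cases touched in between are newer than $d$, and they are never touched again.

*(b)* Encode a configuration $(p,n,n')$ of a two-counter machine as $\#0^{p+1}1^{n+1}2^{n'+1}$. Using order and equal length of disjoint factors, an FO sentence can state that a word is a halting computation of a given machine. So verification over $\mathcal G_2$ is undecidable [13]. Conditions (N1) and (N2) hold with $b=4$.

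The graph of a run without start is a path with at most one further edge. In any other run, the building steps form one path and the walking steps a second one, joined to the first by an edge. The remaining edges join each walking step to at most two building steps. These advance monotonically along two stretches of the first path, which coincide or share at most an end vertex. Remove the end vertices of the stretches and the first walking step. What remains consists of isolated paths and at most three paths joined by monotone sequences of edges. Sweeping these three paths together gives a path decomposition of bounded width.

*(c)* Use the TBox $\{P\sqsubseteq\neg P'\}$ and the filter B. After build, execute one final action that adds $P(x,y)$ and $P'(x,y)$ for all labelled cases $x,y$. Every gap joins consecutive building steps or ends at the last step of its run, so (N1) and (N3) hold with $b=2$.

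A repair keeps exactly one of the two facts for each pair. Thus $P$ ranges, up to isomorphism, over all binary relations on nonempty finite sets. An FO sentence about $P$ has a finite model iff its relativization to labelled cases holds in some reachable state where $P$ or $P'$ is nonempty. This is undecidable by Trakhtenbrot's theorem [16]. ∎
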